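# Learning Stabilizer Structure When Every Copy Loses $\sqrt n$ Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms that learn stabilizer structure from noisy states rely on undamaged copies. Under independent noise on $n$ qubits, their polynomial-time guarantees therefore stop at a per-qubit rate $p=O(\log n/n)$. We show that heralded qubit loss is tolerable up to $p=O(\sqrt{\log n/n})$, where the fraction of intact copies is $e^{-\Omega(\sqrt n)}$. The commutation matrix of Bell difference samples has low rank, and this lets the samples repair one another before the code is known. For every pure state of fixed stabilizer nullity, we learn the stabilizers that survive loss at a constant multiple of $p$, in time $\mathrm{poly}(n/\varepsilon)\,e^{O(p^2n)}$. For a code of large pure distance with $t$ logical qubits and an $\varepsilon$ gap in the Pauli expectations, we recover the code exactly in time $(n/\varepsilon)^{O(t+1)}e^{O((t+1)^3p^2n)}$. Improving the exponent $p^2n$, with any measurements, would beat the elementary algorithm for random matrix completion over $\mathbb F_2$. Unheralded errors, by contrast, are already as hard as learning parity with noise at $p=\log^2n/n$.

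## I. Introduction

The stabilizer group $S$ of an $n$-qubit pure state $\psi$ consists of the Paulis that fix it up to sign. Its nullity $\nu=n-\dim S$ counts the logical qubits that carry magic. Bell sampling learns this group efficiently from perfect copies [2–4].

Tang and Steckmann [1] showed that it can also be learned after a Pauli channel, by a finder that proposes groups and a verifier that checks them. Their noise parameter is the probability that a copy suffers any error at all. As they point out, independent errors must then have rate $p=O(1/n)$. Later work improves the costs under global depolarizing noise [5], which also leaves a constant fraction of copies intact. Agnostic learners [6, 7] have bounds that grow at least inversely with the fidelity, which for a good code is $e^{-\Theta(pn)}$.

We ask whether stabilizer structure can be learned efficiently when *every* copy is heavily damaged, but the learner is told where. This is heralded loss, a common error for photons and neutral atoms. With a known code, loss is corrected by Gaussian elimination, and a learner can protect its own memory in this way [8]. Here the code is the unknown.

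The answer is yes, up to about $\sqrt{n\log n}$ lost qubits per copy. The matrix of commutation relations among Bell difference samples has rank at most $2\nu$. Ref. [1] uses its kernel, which gives the radical of the batch, to propose stabilizers. We use its low rank to recover erased bits. When two samples have disjoint erasures, their commutation relation is linear in the missing bits, and disjoint pairs remain common up to the birthday bound.

## II. Summary of Results

### A. Problem Setup

#### 1. Noise Model

Let $\mu_q$ be the law of a random subset of $[n]$ that contains each qubit independently with probability $q$. A *lossy copy* consists of a set $E\sim\mu_p$ and the state $\mathrm{tr}_E\,\psi$. The rate $p>0$ is known.

Some stabilizers cannot be learned. The states $|0^n\rangle+|1^n\rangle$ and $|0^n\rangle+i|1^n\rangle$ have different groups but become identical after one loss (compare [9]). For a Pauli group $H$, we therefore consider its *surviving part*

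$$H^E=\{h\in H:\ h\text{ acts trivially on }E\}.$$

#### 2. Problem Definition

We measure accuracy by the purity loss of [1], evaluated on the ideal state:

$$\Delta\gamma(H)=1-\mathbb E_{g\in H}\langle\sigma_g\rangle^2,\qquad \langle\sigma_g\rangle=\langle\psi|\sigma_g|\psi\rangle .$$

**Problem II.1.**

- *Promise.* The state $\psi$ has nullity at most $t\le n$.
- *Input.* Lossy copies, an accuracy $0<\varepsilon\le1/4$, and a reference rate $q^\star\le 1/2$.
- *Output.* With probability at least $0.9$, a commuting group $\tilde S$ such that

$$\Delta\gamma(\tilde S)\le\varepsilon,\qquad \Pr_{E\sim\mu_{q^\star}}[S^E\subseteq\tilde S]\ge1-\varepsilon .$$

For a stabilizer state, the first condition forces $\tilde S\subseteq S$. For codes with large pure distance or light generators, the second forces $S\subseteq\tilde S$ (Lemma III.2). In that case $\tilde S$ is an $\varepsilon$-approximate weak stabilizer in the sense of [1].

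### B. Main Results

#### 1. Algorithm

The finder assigns a variable to each erased bit, sets minors of the commutation matrix to zero, and linearizes. The verifier tests candidate groups on fresh lossy samples and keeps their surviving parts. Both use only Bell measurements.

#### 2. Informal Results

**Theorem II.2 (All states, informal).** For each fixed $t$, Problem II.1 with $q^\star=O(p)$ is solvable in time $\mathrm{poly}(n/\varepsilon)\,e^{O(p^2n)}$. For stabilizer states, $q^\star=4p$.

The constants grow quickly with $t$. For good codes the dependence is much milder.

**Theorem II.3 (Encoded states, informal).** Suppose the code defined by $S$ has pure distance above $32(t+1)^2pn$, and $\langle\sigma_g\rangle^2\le1-\varepsilon$ for $g\notin S$. Then $S$ can be found exactly in time $(n/\varepsilon)^{O(t+1)}e^{O((t+1)^3p^2n)}$.

For example, the group of a random stabilizer state is found in polynomial time from $O(n^{3/2})$ copies at $p=n^{-1/2}$.

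**Theorem II.4 (Barrier, informal).** Any learner for $t=0$ also completes random binary matrices of rank $r=\lfloor pn/2\rfloor$ with erasure rate $p$. The elementary algorithm for that problem costs $e^{\Theta(pr)}=e^{\Theta(p^2n)}$.

#### 3. Discussion

| Method | Noise | Polynomial-time range at fixed $t$ |
|---|---|---|
| Finder and verifier of [1] | Pauli errors | $p=O(1/n)$ |
| Agnostic tomography [6] | arbitrary | at most $p=O(\log n/n)$ |
| Discard damaged copies, then use [3, 4] | heralded loss | $p=O(\log n/n)$ |
| **This work** | heralded loss | $p=O(\sqrt{\log n/n})$ |

The first two methods need no heralding, and all three scale better in $t$. Proposition VIII.2 indicates that heralding is necessary for our improvement.

Several ingredients are borrowed. The division into finder and verifier follows [1]. Solving for a low-rank matrix through its minors is standard in MinRank cryptanalysis [10], and linearization was used against structured noise in [11]. The orthogonality of sparse vectors at density $n^{-1/2}$ underlies Alekhnovich's cryptosystem [12]. We move logical operators off erased sets as in the cleaning lemma [13]. The main new step is an exchange argument showing that the linearized system determines the surviving stabilizers of every state, with no genericity assumption.

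### C. Organization

Section III collects preliminaries. Sections IV and V give the verifier and the finder. Section VI analyzes one batch, Section VII proves the learning theorems, and Section VIII gives the reductions.

## III. Preliminaries

### A. Paulis and Bell Difference Sampling

We identify Paulis up to phase with $U=\mathbb F_2^{2n}$, with symplectic form $\langle\cdot,\cdot\rangle$. Write $C(H)$ for the centralizer, $U_E$ for the labels supported in $E$, and $V=C(S)$. Then $C(H^E)=C(H)+U_E$. The form is nondegenerate on $V/S$, which has dimension $2\nu$.

The *pure distance* $d$ is the least weight of a nonzero element of $V$. If $|A|<d$, then $U_A\cap V=0$, so restriction to $A$ maps $S$ onto $U_A$.

An ideal Bell difference sample $b$ satisfies [1, Sec. III]

$$\alpha(g):=\Pr[\langle g,b\rangle=1]=\tfrac12\left(1-\langle\sigma_g\rangle^4\right).$$

Hence $b\in V$, and $\alpha(g)=1/2$ for $g\notin V$. Anticommuting $g,h$ obey $\langle\sigma_g\rangle^2+\langle\sigma_h\rangle^2\le1$, so labels with $\alpha<3/8$ commute with each other.

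The *escape probability* of a subspace is

$$\mathrm{esc}(H):=\Pr[b\notin C(H)]=1-\mathbb E_{g\in H}\langle\sigma_g\rangle^4\ \ge\ \Delta\gamma(H).$$

It is subadditive under sums of subspaces. If $\mathrm{esc}(H)\le1/4$, then $H$ is commuting.

Bell measurement acts qubit by qubit. Four lossy copies therefore reveal $b$ outside the union of their lost sets. By discarding further coordinates we obtain, for any $q\ge4p$, a *sample at rate $q$*. This is a pair $(E,y)$, where $E\sim\mu_q$ is independent of the *true value* $b$, and $y$ is $b$ with its coordinates in $E$ set to zero.

### B. Probabilistic Tools

An event about random sets is *decreasing* if it is preserved by removing elements. Harris's inequality [14] states that, for independently sampled elements, decreasing events satisfy $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$. We also use a standard fact about spans.

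**Lemma III.1.** If $W_0,\dots,W_L$ are i.i.d. random subspaces of a space of dimension at most $D$, then $\Pr[W_0\not\subseteq W_1+\dots+W_L]\le D/L$.

*Proof.* At most $D$ of the subspaces can fail to lie in the sum of the others. Each is equally likely to fail. ∎

**Lemma III.2.** Let $0<q\le1/2$ and $\Pr_{E\sim\mu_q}[S^E\subseteq\tilde S]\ge3/4$. If $S$ has generators of weight less than $1/q$, or if $d>8qn$, then $S\subseteq\tilde S$.

*Proof.* A generator of weight less than $1/q$ survives with probability above $1/4$, so it lies in $\tilde S$.

For the second case, suppose $S\not\subseteq\tilde S$ and choose $g\in C(S\cap\tilde S)\setminus V$. Whenever $S^E\subseteq\tilde S$, the coset $g+V$ meets $U_E$. This coset has at most one element of weight at most $4qn$. That element is nonzero, so it lies in $U_E$ with probability at most $q$. Also $\Pr[|E|>4qn]<1/4$. The total is below $3/4$, a contradiction. ∎

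## IV. Candidate Verification

A dense candidate stabilizer can almost never be evaluated on a lossy sample. We instead test whichever part of the candidate group survives. Call $(E,y)$ *consistent* with $H$ if $y\in C(H^E)$. This is equivalent to $b\in C(H^E)$, so it fails with probability

$$\ell_q(H)=\mathbb E_{E\sim\mu_q}\,\mathrm{esc}(H^E).$$

Call $H$ *$\zeta$-good at rate $q$* if $\ell_q(H)\le\zeta$ and $\Pr_{E\sim\mu_q}[S^E\not\subseteq H]\le\zeta$. A good subspace remains good at higher rates.

**Algorithm 1 (Verifier).** Given at most $J$ candidates, set $L=\lceil100n/\varepsilon\rceil$ and $T=\lceil100LJ/\varepsilon\rceil$.

1. Keep the candidates that are consistent with $T$ fresh samples at rate $q^\star\ge 4p$.
2. Draw sets $E_1,\dots,E_L\sim\mu_{q^\star}$.
3. Return $\tilde S=\sum_{H\text{ kept}}\sum_a H^{E_a}$.

**Proposition IV.1.** If some candidate is $\zeta$-good at rate $q^\star$ with $\zeta=1/(100T)$, then $\tilde S$ meets the conditions of Problem II.1 with probability at least $0.96$.

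*Proof.* By subadditivity,

$$\mathbb E\,\mathrm{esc}(\tilde S)\le L\sum_H\ell_{q^\star}(H)\,(1-\ell_{q^\star}(H))^T\le LJ/T\le\varepsilon/100 .$$

Each of the following fails with probability at most $0.01$:

- $\mathrm{esc}(\tilde S)\le\varepsilon$, by Markov's inequality.
- The good candidate is kept.
- The good candidate contains every $S^{E_a}$.
- $\Pr_E[S^E\not\subseteq\sum_aS^{E_a}]\le\varepsilon$, by Lemma III.1 and Markov's inequality.

Together they give the claim. ∎

## V. Learning Algorithm

### A. An Example

For each sample write $x_j=y_j+z_j$, where $z_j$ has a separate formal variable in each erased coordinate and zeros elsewhere. Thus $x_j-b_j$ is a vector of polynomials supported in $E_j$.

For a stabilizer state, all true values commute. If $E_i\cap E_j=\emptyset$, then $\langle z_i,z_j\rangle$ vanishes identically, so the erased bits satisfy

$$\langle y_i,y_j\rangle+\langle z_i,y_j\rangle+\langle y_i,z_j\rangle=0 .$$

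A batch of $M$ samples has about $2qnM$ unknowns and $e^{-q^2n}M^2/2$ such equations. This count suggests the exponent but proves nothing. The two GHZ states of Section II show that the solution need not be unique.

### B. The Completion Finder

Fix an odd integer $m$. A minor

$$\det\big[\langle x_{i_c},x_{j_a}\rangle\big]_{c,a=1}^m$$

on $2m$ distinct samples is *admissible* if no erased set of a row meets an erased set of a column. It then has degree at most $m$.

A *pseudo-completion* is a linear functional $\Lambda$ on polynomials of degree at most $m$ that satisfies $\Lambda(1)=1$ and vanishes on all admissible minors. We apply it coordinatewise to define $\hat b_j=\Lambda(x_j)\in y_j+U_{E_j}$.

**Algorithm 2 (Finder).** The parameters are $m,q,k,M$.

1. Draw $M$ samples at rate $q$.
2. Find a pseudo-completion by Gaussian elimination, or stop if none exists.
3. Return $H=C(\mathrm{span}\{\hat b_1,\dots,\hat b_k\})$.

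The running time is $(nM)^{O(m)}$.

## VI. Single-Batch Progress

Fix subspaces $S\subseteq Y\subseteq X\subseteq V$ such that the symplectic form has rank $m-1$ on $Y$. In Section VII, $X$ will contain the true values that a batch sees, and $Y$ will be the part of $X$ that survives loss up to stabilizers. For a stabilizer state, $X=Y=S$ and $m=1$.

### A. Existence of a Solution

**Lemma VI.1.** If every sample has $b_j\in X$ and $X^{E_j}\subseteq Y$, then a pseudo-completion exists.

*Proof.* Let $\Pi$ be a linear projection of $X$ onto $Y$. The alternating form

$$\omega(u,v)=\langle u,v\rangle+\langle\Pi u,\Pi v\rangle$$

vanishes on $Y\times Y$. Write its matrix in a basis of $X$ that lists a basis of $Y$ first, and let $\beta$ be the strictly upper triangular part. Then $\beta(u,v)+\beta(v,u)=\omega(u,v)$ and $\beta(X,Y)=0$.

The functional $\beta(b_j,\cdot)$ vanishes on $X^{E_j}$. It therefore equals $\langle e_j,\cdot\rangle$ on $X$ for some $e_j\in U_{E_j}$. For disjoint $E_i,E_j$,

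$$\langle b_i+e_i,\,b_j+e_j\rangle=\langle b_i,b_j\rangle+\omega(b_i,b_j)=\langle\Pi b_i,\Pi b_j\rangle .$$

The matrix on the right has rank at most $m-1$. Evaluation at $x_j=b_j+e_j$ is thus a pseudo-completion. ∎

### B. Exchanging Bundles for Independent Samples

A *bundle* consists of $K$ samples with independent true values and one common erased set $F\sim\mu_q$. Bundles are convenient because their linear combinations are still erased only on $F$. The algorithm never receives one. We show that whatever bundles would reveal also follows from its ordinary samples.

For disjoint families of samples $A_1,\dots,A_{2m}$, let $\mathcal I(A_1,\dots,A_{2m})$ be the span of the admissible minors with one sample from each family. The first $m$ families supply the rows. Given $0<\eta<1$, set

$$M_0=K,\qquad M_a=\left\lceil 2mK\,(5nmM_{a-1})^m/\eta\right\rceil\quad(1\le a\le2m). \tag{1}$$

**Lemma VI.2 (Exchange).** Let $P_a$ be pools of $M_a$ independent samples and let $Q_a$ be bundles, all mutually independent. With probability at least $1-\eta$, every polynomial $f$ in the variables of $P_1$ satisfies

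$$f\in\mathcal I(P_1\cup Q_1,Q_2,\dots,Q_{2m})\ \Longrightarrow\ f\in\mathcal I(P_1,\dots,P_{2m}).$$

*Proof.* We replace $Q_a$ by $P_a$ for $a=1,\dots,2m$ in turn. At step $a$, condition on the families in the other positions, namely $P_1,\dots,P_{a-1}$ and $Q_{a+1},\dots,Q_{2m}$. Let $\mathcal R$ be the space of polynomials of degree at most $m$ in their variables. Its dimension is at most $(5nmM_{a-1})^m$.

For a sample $x$, let $\mathcal I_x$ be the span of the admissible minors with $x$ in position $a$, and put $W(x)=\mathcal I_x\cap\mathcal R$. Each single member of $Q_a$ is distributed as an ordinary sample. By Lemma III.1 and a union bound, except with probability $K\dim\mathcal R/M_a\le\eta/2m$,

$$W(x)\subseteq\sum_{x'\in P_a}W(x')\qquad\text{for all }x\in Q_a. \tag{2}$$

Write $f=\sum_xf_x$ with $f_x\in\mathcal I_x$, where $x$ ranges over the current family in position $a$. For $x\in Q_a$, the variables of $x$ occur neither in $f$ nor in any other summand. They therefore do not occur in $f_x$, so $f_x\in W(x)$. By (2), $f_x$ can be rewritten using $P_a$. ∎

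### C. Every Solution Is Good

Given $\zeta,\xi\in(0,1]$, set

$$k=\left\lceil\frac{3n^2+5}{\zeta}\right\rceil,\qquad \eta=\frac{\zeta\,\xi^2e^{-4m^2q^2n}}{2\cdot10^4\,k},\qquad M=\sum_{a=1}^{2m}M_a. \tag{3}$$

Note that $k\le M_1$.

**Proposition VI.3.** Let $mq\le1/2$, and suppose that:

(a) the span of $K$ ideal samples contains $X$ with probability at least $1-1/(4m)$;

(b) $\Pr_{F\sim\mu_{mq}}[Y=Y^F+S]\ge\xi$;

(c) a sample at rate $q$ has $b\in X$ and $X^E\subseteq Y$, except with probability $1/(100M)$.

Then with probability at least $0.96$, Algorithm 2 returns a subspace that is $\zeta$-good at rate $mq$.

*Proof idea.* From bundles we build a triangular matrix whose determinant is $\langle x_j,s\rangle$, for a surviving stabilizer $s$. The exchange lemma transfers this constraint to the real batch.

*Proof.* Split the batch, in order, into pools $P_1,\dots,P_{2m}$. Each of the following events fails with probability at most $0.01$:

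1. The hypothesis of Lemma VI.1 holds, by (c).
2. Conditional on the pools, Lemma VI.2 fails with probability at most $100\eta$ over the bundles.
3. $\sum_{j\le k}(1-mq)^{-|E_j|}\le100k\,e^{2mq^2n}$. Indeed, each term has mean $\big(1+mq^2/(1-mq)\big)^n\le e^{2mq^2n}$.
4. Every subspace consistent with the first $k$ samples has $\ell_q\le\zeta$. This is a union bound over at most $2^{4n^2}$ subspaces.

Fix pools for which all four hold. The finder then returns some $H$. Since $\hat b_j\in y_j+U_{E_j}$, the first $k$ samples are consistent with $H$, so $\ell_q(H)\le\zeta$. It remains to show that $H$ contains the surviving stabilizers.

*A favorable configuration.* Let bundle $Q_a$ have erased set $F_a$. Put

$$F_{\rm row}=F_1\cup\dots\cup F_m,\qquad F_{\rm col}=F_{m+1}\cup\dots\cup F_{2m}.$$

Each has rate at most $mq$. For $j\le k$, let $\mathcal G_j$ be the event

$$F_{\rm col}\cap(F_{\rm row}\cup E_j)=\emptyset,\qquad Y=Y^{F_{\rm row}}+S=Y^{F_{\rm col}}+S .$$

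These conditions are decreasing, so Harris's inequality gives

$$\Pr[\mathcal G_j]\ge \xi^2\,e^{-2m^2q^2n}\,(1-mq)^{|E_j|}.$$

By (a), with probability at least $1/2$ the true values of every bundle span a space containing $X$. This event is independent of the erased sets.

*The triangular matrix.* Suppose both events hold, and let $s\in S^{F_{\rm row}}$. Choose $u_2,\dots,u_m,v_2,\dots,v_m\in Y$ with $\langle u_c,v_a\rangle=\delta_{ca}$. By adding stabilizers, arrange that each $u_c$ vanishes on $F_{\rm col}$ and each $v_a$ vanishes on $F_{\rm row}$. Put $v_1=s$. Form the following linear combinations of symbolic samples:

- Column $a$ is a combination from $Q_{m+a}$ with true value $v_a$.
- Row $c\ge2$ is a combination from $Q_c$ with true value $u_c$.
- Row 1 is $x_j-x'$, where $x'$ is a combination from $Q_1$ with true value $b_j$.

By multilinearity, the determinant of their pairings lies in $\mathcal I(P_1\cup Q_1,Q_2,\dots,Q_{2m})$.

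Every column vanishes identically on $F_{\rm row}$. So for $c\ge2$, entry $(c,a)$ is $\langle u_c,v_a\rangle=\delta_{ca}$. This includes $a=1$, since $s$ commutes with $V$. The determinant therefore equals entry $(1,1)$.

Row 1 is $(x_j-b_j)-(x'-b_j)$. The second part is supported in $F_1$, where column 1 vanishes. The first is supported in $E_j$, where column 1 equals $s$. Hence the determinant is $\langle x_j-b_j,s\rangle=\langle x_j,s\rangle$.

*Removing the conditioning.* Define

$$S_j=\{s\in S:\ \langle x_j,s\rangle\in\mathcal I(P_1,\dots,P_{2m})\}.$$

This subspace depends only on the pools, and $\bigcap_{j\le k}S_j\subseteq H$. Let $\mathcal B_j$ be the decreasing event $S^{F_{\rm row}}\not\subseteq S_j$. If $\mathcal B_j$, $\mathcal G_j$ and the spanning event all occur, then the exchange fails. A second use of Harris's inequality gives

$$\tfrac12\Pr[\mathcal B_j]\Pr[\mathcal G_j]\le100\eta .$$

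Summing over $j$ with event 3 and Eq. (3),

$$\Pr[S^{F_{\rm row}}\not\subseteq H]\le 2\cdot10^4\,k\,\eta\,\xi^{-2}e^{4m^2q^2n}=\zeta .$$

Raising the rate to $mq$ preserves both bounds. ∎

## VII. End-to-End Guarantees

### A. All States of Fixed Nullity

**Theorem VII.1.** Fix $t$, let $c_t=4(2t+1)^{3t+1}$, and suppose $c_tp\le1/2$. Problem II.1 with $q^\star=c_tp$ can be solved by Bell sampling, with time and copies at most $\big(ne^{p^2n}/\varepsilon\big)^{O_t(1)}$.

*Proof idea.* Proposition VI.3 needs each logical direction to be either common or so rare that the batch never meets it. There are few logical directions, so one of $3t+1$ scales has this property.

*Proof.* Take $\zeta$ from Proposition IV.1 with $J=(3t+1)(t+1)$. Define rates $q_i=4p(2t+1)^{3t+1-i}$ for $0\le i\le3t+1$, and let $R_0=3$.

For $i=0,\dots,3t$ and each odd $m\le2t+1$, run Algorithm 2 with the parameters of Eqs. (1) and (3), where

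$$q=q_{i+1},\qquad K=4nR_i,\qquad \xi=R_i^{-2t}.$$

Let $R_{i+1}$ be $100(t+4^t)$ times the largest batch size used at scale $i$. Pass all outputs to Algorithm 1. For fixed $t$, each $R_{i+1}$ is polynomial in $R_i$, $n/\varepsilon$ and $e^{p^2n}$, which gives the stated cost.

*Choosing a scale.* For $g\in V$, let $\pi_i(g)=\Pr_{E\sim\mu_{q_i}}[g\in V^E+S]$. Define

$$N_i=\mathrm{span}\{g:\alpha(g)<1/R_i\},\qquad G_i=\mathrm{span}\{g\in V:\pi_i(g)\ge1/R_i\}.$$

The $N_i$ are commuting groups that contain $S$ and shrink with $i$, so they change at most $t$ times. The $G_i$ lie between $S$ and $V$ and grow with $i$, so they change at most $2t$ times. Hence some $i\le3t$ has $N_i=N_{i+1}$ and $G_i=G_{i+1}$.

Put $X=C(N_i)$ and $Y=X\cap G_i$, and let $m-1\le2t$ be the rank of the form on $Y$. Then $mq_{i+1}\le q_i\le q^\star$.

*Hypothesis (a).* Every $g\notin N_i$ has $\alpha(g)\ge1/R_i$. The probability that some such $g$ commutes with $K$ samples is at most $4^ne^{-4n}\le1/(4m)$. Otherwise their span contains $C(N_i)$.

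*Hypothesis (b).* Modulo $S$, the space $G_i$ has at most $2t$ generators, each with $\pi_i\ge1/R_i$. By Harris's inequality, $G_i\subseteq V^F+S$ with probability at least $R_i^{-2t}$ at any rate up to $q_i$. This implies $Y=Y^F+S$.

*Hypothesis (c).* Since $N_i=N_{i+1}$, we have $\Pr[b\notin X]\le t/R_{i+1}$. Since $G_i=G_{i+1}$, a union bound over $V/S$ gives $\Pr[V^E\not\subseteq G_i]\le4^t/R_{i+1}$ at rate $q_{i+1}$. The sum is at most $1/(100M)$.

Propositions VI.3 and IV.1 now give success probability at least $0.92$. ∎

For a stabilizer state covered by Lemma III.2, the output is $S$ itself. Measuring generators of $S^E$ on $O(n)$ further lossy copies then supplies the signs, and hence the whole state.

### B. Encoded States

**Theorem VII.2.** Suppose $\nu\le t$, $d>32(t+1)^2pn$, and $\langle\sigma_g\rangle^2\le1-\varepsilon$ for all $g\notin S$. Then Bell sampling finds $S$ with probability at least $0.9$, in time $(n/\varepsilon)^{O(t+1)}e^{O((t+1)^3p^2n)}$.

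*Proof idea.* Large distance lets us split a sample into pieces that avoid prescribed sets. Two pools then replace the $2m$ pools of Lemma VI.2.

*Proof.* Let $q=4p$ and $w=\lfloor2qn\rfloor$. Keep only samples with $|E|\le w$, an event of probability at least $1/2$. For odd $m\le2t+1$, put

$$h=m(m+1)w<d,\qquad \kappa=(1-q)^h=e^{-O(m^2p^2n)} .$$

By Harris's inequality, a kept sample has erasures avoiding any given set of size at most $h$ with probability at least $\kappa$. Also $\alpha(g)\ge\varepsilon/2$ for $g\notin S$. So a true value leaves any given proper subspace of $V$ with probability at least $\varepsilon/2$.

*The algorithm.* For $m=1,3,\dots,2t+1$, draw $M=O(n/\kappa\varepsilon)$ samples, called *anchors*. Also draw $L$ independent $m$-tuples of samples, called *probes*, where

$$D=(1+2wM)^m,\qquad L=\left\lceil100(t+1)\,D\,(2/\kappa\varepsilon)^m\right\rceil .$$

Solve the linear system of Algorithm 2, using only admissible minors whose rows are anchors and whose columns form one probe. At the first feasible $m$, return the centralizer of the completed anchors. There are at most $LM^m$ minors, each with $n^{O(m)}$ monomials, which gives the time bound.

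*Anchors.* A union bound over $2^n$ sets and $4^n$ hyperplanes gives the following, except with probability $0.01/(t+1)$. For every set of size at most $h$, the anchors whose erasures avoid it have true values spanning $V$.

*Probes.* For each probe, take the combinations of its minors that involve only anchor variables. They form a subspace of a space of dimension at most $D$. Let $\mathcal J$ be the sum of these subspaces.

Call a linear combination of symbolic anchors *$F$-free* if it vanishes on $F$ and uses only anchors whose erasures avoid $F$. Consider a probe with true values $v_1,\dots,v_m$ whose erased sets have union $F$. For $F$-free $u_1,\dots,u_m$, its subspace contains

$$\det[\langle u_c,v_a\rangle]. \tag{4}$$

Call $F$ *saturated* if $\mathcal J$ contains (4) for all $F$-free $u_c$ and all $v_a\in V$.

If $F$ is not saturated, some choice of the $u_c$ makes (4) a nonzero multilinear function of the $v_a$ modulo $\mathcal J$. Exposing the $v_a$ one at a time, it is nonzero at random true values with probability at least $(\varepsilon/2)^m$. By Lemma III.1 and Markov's inequality, except with probability $0.01/(t+1)$, a fresh probe has unsaturated $F$ with probability below $\kappa^m$. Every set of size at most $h$ is then disjoint from some saturated set of size at most $mw$.

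*Removing the restriction on rows.* We claim that

$$\det[\langle x_{j_c},v_a\rangle]\in\mathcal J\quad\text{for all anchors }j_1,\dots,j_m\text{ and all }v_1,\dots,v_m\in V. \tag{5}$$

Let $A=\bigcup_cE_{j_c}$. Greedily choose pairwise disjoint saturated sets $F_0,\dots,F_m$ that avoid $A$, and let $B$ be their union. Then $|B|\le h<d$, so combinations of anchors whose erasures avoid $B$ realize every restriction to $B$.

Each $x_{j_c}$ is therefore a sum of such combinations, each of which is nonzero on at most one $F_a$. Expand the determinant by rows. In every term the $m$ rows touch at most $m$ of the $m+1$ sets, so they are all $F_a$-free for some $a$. This proves (5).

*The case $m\le2\nu$.* Choose $m$ anchors whose true values are independent modulo $S$, and dual vectors $v_a\in V$. Since $|A|<d$, we can add stabilizers to make each $v_a$ vanish on $A$. Then (5) reads $1\in\mathcal J$, so the system is infeasible.

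*The case $m=2\nu+1$.* The true values solve the system. Fix an anchor $j=j_1$ and any $u\in U_{E_j}$. Choose anchors $j_2,\dots,j_m$ whose erasures avoid $E_j$ and whose true values form a basis of $V/S$. Choose dual vectors $v_2,\dots,v_m$ vanishing on $A$. Finally choose $v_1\in S$ equal to $u$ on $E_j$ and zero on the rest of $A$.

The determinant in (5) is now $\langle x_j-b_j,u\rangle$. Since $u$ was arbitrary, every solution has $\hat b_j=b_j$. The anchors span $V$, so the output is $C(V)=S$. ∎

For $t=0$ the gap is automatic. If also $p=O(n^{-1/2})$, then $\kappa=\Omega(1)$ and $L=O(n^{3/2})$. Random stabilizer states have linear pure distance with high probability, which gives the example in Section II.

## VIII. Barriers

### A. Higher Loss Rates

In *random matrix completion*, a uniformly random $A\in\mathbb F_2^{n\times r}$ is hidden. Each sample is $Ax$ for uniform $x$, with coordinates erased independently at rate $p$. The task is to find the column space $\mathcal K$ of $A$. See [15, 16] for completion over finite fields.

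Waiting for samples with no erasure on $r+O(1)$ chosen coordinates solves it in time $\mathrm{poly}(n)(1-p)^{-r}$. We know of no polynomial-time algorithm when $pr=\omega(\log n)$.

**Theorem VIII.1.** Let $p\le1/100$ and $r=\lfloor pn/2\rfloor$. Suppose an algorithm with arbitrary collective measurements solves Problem II.1 for $t=0$ and $q^\star=4p$, with time and copies at most $T$. Then a quantum algorithm solves random matrix completion in time $T\,\mathrm{poly}(n)$, with success probability at least $0.9-Te^{-pn/7}-2^{-\Omega(n)}$.

*Proof.* Take $|\mathcal K\rangle\propto\sum_{c\in\mathcal K}|c\rangle$. Its stabilizer group has $X$-part $\mathcal K$ and $Z$-part $\mathcal K^\perp$.

If no nonzero codeword vanishes on $E$, the lost qubits determine $c$. The remaining state is then exactly a random codeword with $E$ erased. Over $A$ and $E$, the exceptional case has probability at most $2^r(1-p/2)^n\le e^{-pn/7}$. So we can supply classical samples in place of lossy copies, with total error at most $Te^{-pn/7}$.

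A successful output has $\tilde S\subseteq S$. Except with probability $2^{-\Omega(n)}$, the code $\mathcal K$ has distance above $0.32n\ge8q^\star n$. If the $Z$-type elements of $\tilde S$ formed a proper subspace of $\mathcal K^\perp$, some $g\notin\mathcal K$ would be orthogonal to them. The coset $g+\mathcal K$ would then have an element supported in $E\sim\mu_{q^\star}$ with probability at least $3/4$. The count in Lemma III.2 excludes this. Thus $\tilde S$ reveals $\mathcal K^\perp$. ∎

This reduction matches our exponent up to a constant factor. It is not an unconditional lower bound, and the hardness of this completion problem is less established than that of noisy parity.

### B. Unheralded Errors

For comparison, we record a simple form of the known link between noisy stabilizer states and learning parity with noise (LPN) [17]. The decisional LPN assumption at rate $p$ concerns a uniformly random code $\mathcal K$ of dimension $n/2$ and a Bernoulli-$p$ vector $e$. It says that no quantum polynomial-time algorithm, given $\mathcal K$, distinguishes $e+\mathcal K$ from a uniform coset. Such assumptions are made down to $p=\log^2n/n$ [18].

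**Proposition VIII.2.** Replace loss by independent, unheralded $X$ and $Z$ errors of rate $p$. Under LPN at rate $p$, no polynomial-time algorithm solves Problem II.1, even for $t=0$ and $q^\star=1/4$.

*Proof.* Up to phase, $X^eZ^f|\mathcal K\rangle$ depends only on $e+\mathcal K$ and $f+\mathcal K^\perp$. Both codes are uniformly distributed. A hybrid argument replaces all these cosets by uniform ones, making every copy maximally mixed, even for a distinguisher that knows $\mathcal K$.

Since $\dim S^E\ge n-2|E|$, a successful learner outputs a nonzero element of $S$. From maximally mixed copies this has probability $2^{-\Omega(n)}$. The learner would therefore be a distinguisher. ∎

## IX. Conclusion and Outlook

Efficient stabilizer learning does not require undamaged copies. The commutation relations among Bell samples are known before the code is, and at fixed nullity they correct about $\sqrt{n\log n}$ heralded losses per copy in polynomial time.

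Several questions remain. We do not know whether the dependence on $t$ can be reduced to $2^{O(t)}$, or whether $q^\star$ can be lowered to $p$. Our equations are exact, so combining heavy loss with the constant total Pauli error allowed in [1] needs a new idea. Finally, deriving the hardness of random matrix completion from a standard assumption would establish $n^{-1/2}$, up to logarithmic factors, as the computational loss threshold.
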